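# Optimal Soundness for List Annotation from Browse Trails

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *list annotation* problem of Panigrahi and Gollapudi asks for a short list of keywords for each web domain, given how often queries with each keyword lead to each domain. If the true keyword of a domain has importance above $\theta$, the list must contain it, and every listed keyword must have similarity above $T$ to it. Under their assumptions of positive bias, $(\alpha,\delta)$-uniformity and $(\beta,\gamma)$-proportionality, they obtained $T=\Omega(\theta^2)$. Their stated goal was to bring $T$ as close to $\theta$ as possible.

We determine the best possible $T$ under the same assumptions, up to a constant factor. For fixed $\alpha<1<\delta$ and $n\ge 1/\theta$ keywords, it is

$$\Theta\left(\theta\cdot\max\left\{\theta,\ e^{-\sqrt{2\ln(\delta^2/\alpha)\ln n}}\right\}\right).$$

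This is $\theta^{1+o(1)}$ when $n$ is polynomial in $1/\theta$. A polynomial-time algorithm attains the bound with no loss in the guarantee on list size, and the matching impossibility result holds for all algorithms. Under exact uniformity we attain $T=\theta$.

**Keywords:** Structured Search, Linear Programming, Market Equilibrium

## 1. INTRODUCTION

When a catalog has no exact match for a query, a commerce search engine must decide which of the requested attribute values to keep and what to substitute for the rest. Panigrahi and Gollapudi [10] proposed learning this from *browse trails*, the sequences of pages that users visit after a query. They measure two quantities for attribute values, or *keywords*.

- The *similarity* of $r$ to $q$ is the fraction of the traffic from queries for $r$ that reaches domains about $q$.
- The *importance* of $q$ is its similarity to itself.

The data does not say which keyword a domain is about, and in general this cannot be recovered. They therefore annotate each domain with a list. If the true keyword has importance above $\theta$, it must be listed, and only keywords with similarity above $T$ to it may be listed. Their algorithm has $T$ of order $\theta^2$.

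An example shows where the square comes from. Let $\theta$ be slightly below 2%. Suppose a domain receives 0.2% of the traffic for a small shoe brand and 0.01% of the traffic for a large one. It could be one of 10 like domains about the small brand. The large brand then has similarity only 0.1% to the true keyword, and we would like to omit it. It could also be one of 200 like domains about the large brand. That brand then has importance 2% and must be listed.

The second reading has a consequence that can be tested elsewhere in the data. It says that the small brand sends 40% of its traffic to its competitor. If users favor the brand they searched for, the small brand must then have importance at least 40%. So a good upper bound on importance can exclude this reading. The challenge is to compute such a bound without knowing the label of any domain.

**Our Contributions.** We work in the main model of [10], in which each domain has one true keyword, and we keep its three assumptions. Let $\alpha\le1\le\delta$ be the uniformity parameters, let $n$ be the number of keywords, and put

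$$\kappa=\delta^2/\alpha,\qquad \Lambda=\exp\sqrt{2\ln\kappa\,\ln n}.$$

Our main result is *a polynomial-time algorithm that raises the soundness parameter from $(\alpha\beta\theta/\gamma\delta)^2$ to*

$$T=\left(\frac{\alpha}{\delta}\right)^2\theta\,\max\left\{\theta,\frac1{\delta\Lambda}\right\}.\tag{1}$$

This is never smaller than the earlier value, and it does not depend on the proportionality parameters $\beta\le1\le\gamma$. For fixed $\alpha,\delta$ and $\theta\to0$, it is $\theta^{1+o(1)}$ whenever $\ln n=o(\ln^2(1/\theta))$. The gain also appears at small sizes. For $n=100$, $\theta=0.02$, $\alpha=0.9$ and $\delta=1.1$, it exceeds a factor of eight.

The key step is *a linear program that estimates every importance within a factor $\delta\Lambda$*. We then show that *(1) is optimal up to a factor depending only on $\alpha$ and $\delta$*, whenever $\alpha<1<\delta$ and $n\ge1/\theta$. In particular, the constant in the exponent of $\Lambda$ is sharp. Finally, we give a streaming version, which additionally needs a known lower bound on all importances.

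## 2. MODEL AND PROBLEM DEFINITION

The definitions in this section are those of [10]. There is a set $Q$ of $n\ge2$ keywords and a set $P$ of $m$ domains. The input gives a frequency $f_{qp}\ge0$ for each keyword $q$ and domain $p$. Write

$$n_q=\sum_p f_{qp}>0,\qquad F=\sum_q n_q,\qquad x_{qp}=f_{qp}/n_q.$$

An unknown *labeling* $I:P\to Q$ divides the domains into *classes* $P_q=I^{-1}(q)$ of sizes $m_q$.

**Similarity and Importance.** The similarity of $r$ to $q$ is $s_{rq}=\sum_{p\in P_q}x_{rp}$. We abbreviate the importance $s_{qq}$ to $u_q$.

### 2.1 Assumptions

The parameters $0<\alpha,\beta\le1\le\gamma,\delta$ are known to the algorithm.

**Positive Bias.** For all keywords $r,q$, we have $s_{rq}\le s_{rr}$.

**Uniformity.** For all keywords $r,q$ and all $p\in P_q$, we have $\alpha s_{rq}\le m_qx_{rp}\le\delta s_{rq}$.

**Proportionality.** For every keyword $q$, we have $\beta m_q/m\le n_q/F\le\gamma m_q/m$.

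Proportionality makes every class nonempty. Positive bias gives $u_q\ge1/n$, so every keyword passes any threshold below $1/n$. Together, positive bias and uniformity give

$$m_{I(p)}\,x_{rp}\le\delta u_r\qquad\text{for all }r\in Q,\ p\in P,\tag{2}$$

$$m_q\,x_{qp}\ge\alpha u_q>0\qquad\text{for all }q\in Q,\ p\in P_q.\tag{3}$$

The average of $m_qx_{rp}$ over $P_q$ is $s_{rq}$. Hence, if either $\alpha$ or $\delta$ is 1, both may be taken to be 1. We call this case *exact uniformity*.

### 2.2 The List Annotation Problem

Fix $0<\theta<1$, and call $q$ *important* if $u_q>\theta$. We must output lists $L_p\subseteq Q$ of small average size. Two requirements apply to every domain $p$ whose keyword $q=I(p)$ is important.

**Completeness.** The list $L_p$ contains $q$.

**Soundness with parameter $T\le\theta$.** Every $r\in L_p$ has $s_{rq}>T$.

Theorems 2–5 of [10] give complete lists of average size at most $\gamma/(\alpha\beta\theta)$, in which these similarities are at least $(\alpha\beta\theta/\gamma\delta)^2$. We prove the following.

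**THEOREM 1.** *Under the three assumptions, one can compute lists of average size at most $1/(\alpha\beta\theta)$ that are complete, and sound with the parameter $T$ in (1). In particular, $T=\theta$ under exact uniformity. For fixed rational $\alpha,\delta$ and rational input, the running time is polynomial.*

## 3. ALGORITHM

As in [10], the output is an intersection $L_p=L_p^1\cap L_p^2$, where the first list controls size and the second controls soundness. We keep their first list. The second list is built from estimates of importance.

**Construction of $L_p^1$.** Put $r$ in $L_p^1$ if and only if $f_{rp}>\alpha\beta\theta F/m$.

**LEMMA 1.** *The lists $L_p^1$ are complete and have average size at most $1/(\alpha\beta\theta)$.*

PROOF. For $p\in P_q$, inequality (3) and proportionality give

$$f_{qp}\ge\alpha u_qn_q/m_q\ge\alpha\beta u_qF/m.\tag{4}$$

This proves completeness, as in [10]. All the frequencies sum to $F$, so at most $m/(\alpha\beta\theta)$ pairs exceed the threshold. □

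**Algorithm for estimating importance.** It helps to read (2) and (3) as statements about a market. Keywords are buyers with unit budgets, and buyer $r$ values domain $p$ at $x_{rp}$. If $p$ has price $1/m_{I(p)}$, then every class costs exactly 1. Buyer $r$ gets value at least $\alpha u_r$ per unit of money on each domain of its own class, and at most $\delta u_r$ anywhere. Thus the unknown labeling is an approximate equilibrium, and the importances are the buyers' utilities.

Suppose first that $\kappa>1$, and let

$$J=\left\lceil\sqrt{2\ln n/\ln\kappa}\right\rceil.$$

Our linear program has nonnegative variables $a_{rj}$ for $0\le j\le J$ and $b_{rpj}$ for $1\le j\le J$. They stand for powers of the importances and of the class sizes. We fix $a_{r0}=1$, and for $1\le j\le J$ we impose

$$a_{rj}\le\sum_{p\in P}x_{rp}^{\,j}\,b_{rpj}\qquad\text{for all }r,\tag{5}$$

$$\sum_{r'\in Q}b_{r'pj}\le\left(\frac{\delta}{x_{rp}}\right)^{j-1}a_{r,j-1}\qquad\text{for all }r,p\text{ with }x_{rp}>0.\tag{6}$$

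For each keyword $q$ separately, let $\mathrm{OPT}_q$ be the maximum of $a_{qJ}$ under these constraints. Set $U_q=\min\{1,\mathrm{OPT}_q^{1/J}\}$.

If $\kappa=1$, we instead solve the Eisenberg–Gale program [3]. It maximizes $\prod_r v_r$, where $v_r=\sum_px_{rp}y_{rp}$, over all $y\ge0$ with $\sum_ry_{rp}\le1$ for each $p$. For rational data, an exact optimum can be found in polynomial time [2]. We set $U_q=v_q$ at this optimum.

**THEOREM 2.** *If (2) and (3) hold, then $u_q\le U_q\le\min\{1,\delta\Lambda u_q\}$ for every keyword $q$.*

PROOF. Let $\kappa>1$. For the first inequality, take $a_{rj}=u_r^j$. Take $b_{rpj}=m_r^{j-1}$ if $p\in P_r$, and $b_{rpj}=0$ otherwise. Constraint (5) becomes the power mean inequality

$$\Big(\sum_{p\in P_r}x_{rp}\Big)^j\le m_r^{j-1}\sum_{p\in P_r}x_{rp}^{\,j},$$

and (6) follows from (2). So $\mathrm{OPT}_q\ge u_q^J$. Since $u_q\le1$, we get $U_q\ge u_q$.

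For the second inequality, take any feasible solution and define

$$\Phi_j=\sum_r\frac{a_{rj}}{u_r^j},\qquad w_{pj}=\sum_rb_{rpj}.$$

Then $\Phi_0=n$. For $j\ge1$, (5) and (2) give

$$\Phi_j\le\sum_p\sum_r\left(\frac{x_{rp}}{u_r}\right)^jb_{rpj}\le\delta^j\sum_p\frac{w_{pj}}{m_{I(p)}^j}.$$

For $p\in P_r$, apply (6) to the pair $(r,p)$ and then use (3):

$$\frac{w_{pj}}{m_r^j}\le\frac1{m_r}\left(\frac\delta\alpha\right)^{j-1}\frac{a_{r,j-1}}{u_r^{j-1}}.$$

Summing over the $m_r$ domains of each class cancels the unknown class sizes. Hence

$$\Phi_j\le\delta^j(\delta/\alpha)^{j-1}\Phi_{j-1}=\delta\kappa^{j-1}\Phi_{j-1}.$$

It follows that $a_{qJ}/u_q^J\le\Phi_J\le n\,\delta^J\kappa^{J(J-1)/2}$, and so

$$\frac{U_q}{u_q}\le\delta\exp\left(\frac{\ln n}{J}+\frac{(J-1)\ln\kappa}{2}\right).$$

By the choice of $J$, each term in the exponent is at most $\sqrt{(\ln\kappa\ln n)/2}$. Thus $U_q\le\delta\Lambda u_q$.

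Now let $\kappa=1$, so that $\delta=\Lambda=1$. By (2), every feasible $y$ satisfies

$$\sum_r\frac{v_r}{u_r}\le\sum_p\frac1{m_{I(p)}}=n.$$

The AM–GM inequality gives $\prod_rv_r\le\prod_ru_r$, with equality only if $v=u$. The allocation given by $I$ attains $v=u$. Therefore $U_q=u_q$. □

**Construction of $L_p^2$.** For each domain $p$, compute

$$M_p=\min_{r:\,x_{rp}>0}\frac{\delta U_r}{x_{rp}}.$$

Put $r$ in $L_p^2$ if and only if $x_{rp}M_p>\alpha\theta$. The number $M_p$ estimates the size of the class containing $p$, even though we do not know which class that is.

**LEMMA 2.** *If $p\in P_q$, then*

$$m_q\le M_p\le\frac\delta\alpha\,\min\left\{\frac1{u_q},\ \delta\Lambda\right\}m_q.$$

PROOF. By Theorem 2 and (2), every term in the minimum defining $M_p$ is at least $\delta u_r/x_{rp}\ge m_q$. By (3), the term $r=q$ is present and is at most $(\delta/\alpha)(U_q/u_q)m_q$. The upper bound of Theorem 2 finishes the proof. □

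**THEOREM 3.** *The lists $L_p^2$ are complete, and sound with the parameter $T$ in (1).*

PROOF. Let $p\in P_q$ with $u_q>\theta$. By Lemma 2 and (3),

$$x_{qp}M_p\ge x_{qp}m_q\ge\alpha u_q>\alpha\theta,$$

so $q\in L_p^2$. For any $r\in L_p^2$, uniformity and Lemma 2 give

$$\alpha\theta<x_{rp}M_p\le\delta s_{rq}\frac{M_p}{m_q}\le s_{rq}\,\frac{\delta^2}{\alpha}\min\left\{\frac1\theta,\ \delta\Lambda\right\}.$$

Rearranging gives $s_{rq}>T$. □

PROOF OF THEOREM 1. Both lists are complete, so their intersection is complete. It inherits the size bound from Lemma 1 and soundness from Theorem 3. For $\kappa>1$, we solve $n$ linear programs, each with $O(nmJ)$ variables and constraints, where $J=O(\sqrt{\log n})$. The coefficients have polynomial bit length. Membership in $L_p^2$ is decided exactly by comparing $J$-th powers, which are rational. For $\kappa=1$, the running time follows from [2]. □

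**Estimating similarity values.** Lemma 2 and uniformity also show that, for every keyword $r$ and every domain $p$,

$$\alpha\,s_{r,I(p)}\le x_{rp}M_p\le\frac{\delta^3\Lambda}{\alpha}\,s_{r,I(p)}.$$

Under exact uniformity, we therefore recover every importance, and the similarity of every keyword to the true keyword of every domain, without error.

## 4. OPTIMALITY OF THE SOUNDNESS PARAMETER

We now show that (1) cannot be improved by more than a constant factor, whatever the list sizes and running time. Like the impossibility proof in [10, Theorem 1], the argument exhibits two labelings for the same data. Here the labelings must disagree by a large factor. We accumulate this factor over the levels of a tree, gaining about $\kappa$ at each level.

**THEOREM 4.** *For all $0<\alpha<1<\delta$ there is a constant $C$ with the following property. For every $0<\theta<1$ and $n\ge1/\theta$, there are frequencies on $n$ keywords, two labelings $I^+,I^-$, and a domain $p$ such that:*

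1. *Both labelings satisfy positive bias, $(\alpha,\delta)$-uniformity and $(1,1)$-proportionality.*
2. *The keyword $r=I^+(p)$ is important under $I^+$, and $q=I^-(p)$ is important under $I^-$.*
3. *Under $I^-$, we have $s_{rq}\le C\theta\max\{\theta,1/\Lambda\}$.*

Completeness under $I^+$ forces $r\in L_p$. Soundness under $I^-$ forbids this once $T\ge C\theta\max\{\theta,1/\Lambda\}$. For such $T$, even a randomized algorithm fails with probability at least $1/2$ on one of the two labelings. Exact proportionality implies $(\beta,\gamma)$-proportionality, so this holds for all $\beta,\gamma$.

### 4.1 The Grid

**Constants.** Fix rationals $\sigma,t$ with

$$\alpha/\delta<\sigma<\alpha,\qquad 1/\delta<t<\sigma/\alpha.$$

Let $d$ be a large integer such that $\sigma d$ is an integer. Define weights $\omega_0=1$ and $\omega_1=\dots=\omega_d=\sigma$, with sum $W=1+\sigma d$. The *mean* of a vector $\xi=(\xi_0,\dots,\xi_d)$ is $\sum_i\omega_i\xi_i/W$. Call $\xi$ *flat* if every entry is between $\alpha$ and $\delta$ times the mean. Put

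$$y(k)=\frac{k/\delta-1}{k-1},\qquad z=1+\frac{1-\alpha}{\sigma d}.$$

Note that $y(k)$ increases to $1/\delta$ as $k\to\infty$. We use the following vectors.

- The vector $\xi^0=(1,y(W),\dots,y(W))$ has mean exactly $1/\delta$.
- For $1\le i\le d$, the vector $\xi^i$ has $\sigma$ in position 0, has 1 in position $i$, and has $t$ elsewhere. Its mean tends to $t$ as $d\to\infty$.
- The vector $\xi^*=(\alpha,z,\dots,z)$ has mean exactly 1.

As $d\to\infty$, we have $y(W)\to1/\delta$ and $z\to1$. Also, $\sigma$, $t$ and 1 all lie strictly between $\alpha t$ and $\delta t$, and $1/\sigma<\delta/\alpha$. We can therefore fix $d$, depending only on $\alpha$ and $\delta$, so that all these vectors are flat and, with $K_1=\lceil W/\sigma\rceil$,

$$y(W)\ge\frac\alpha\delta,\qquad \sigma z\le\alpha,\qquad \frac{K_1}W\le\frac\delta\alpha,\qquad K_1\ge1+\frac1{\kappa-1}.\tag{7}$$

**Grids.** Let $K\ge K_1$ be an integer, and let $\ell$ be a positive multiple of $d$. A *$(K,\ell)$-grid* has rows $0,\dots,d$ and $K$ columns. Each cell in row $i$ contains $\omega_i\ell$ domains. Thus row $i$ has $\omega_iK\ell$ domains, and each column has $W\ell$. Write $\lambda=K/W$, so that $\lambda\ge1/\sigma$.

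The *mass* of a function on a set of domains is the sum of its values there.

**LEMMA 3.** *A grid carries positive functions $\varphi^i$, one for each row $i$, and $\psi^c$, one for each column $c$, with the following properties. On every row and every column, each function lies between $\alpha$ and $\delta$ times its average there. The masses are as follows.*

| Function | Mass on a row | Mass on a column | Total mass |
|---|---|---|---|
| $\varphi^0$ | $1$ on row $0$, at most $1$ on others | $1/(\delta\lambda)$ | $W/\delta$ |
| $\varphi^i$, $i\ge1$ | $1$ on row $i$, at most $1$ on others | at most $1$ | at most $K$ |
| $\psi^c$ | at most $\alpha\lambda/\delta$ | $1$ on column $c$, at most $1$ on others | $K/\delta$ |

PROOF. Let $\varphi^i$ equal $\xi^i_k/(\omega_iK\ell)$ on every domain in row $k$. It is constant on rows, and flatness gives the required bounds on columns. Its mass on row $k$ is $\omega_k\xi^i_k/\omega_i$. This is 1 if $k=i$, and is one of $\sigma y(W)$, $1$ and $t$ otherwise. Its mass on a column is the mean of $\xi^i$ divided by $\omega_i\lambda$. This equals $1/(\delta\lambda)$ for $i=0$, and is at most $1/(\sigma\lambda)\le1$ for $i\ge1$. Summing over columns gives the totals.

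For $\psi^c$, put $\zeta_c=1$ and $\zeta_{c'}=y(K)$ for $c'\ne c$. These numbers have average $1/\delta$. They lie in $[\alpha/\delta,1]$ by (7), since $K\ge W$. Let $\psi^c$ equal $\xi^*_k\zeta_{c'}/(W\ell)$ on every domain in cell $(k,c')$. The bounds on rows follow from those on $\zeta$, and the bounds on columns from the flatness of $\xi^*$. The mass on column $c'$ is $\zeta_{c'}$, so the total is $K/\delta$. The mass on row $k$ is $\omega_k\xi^*_k\lambda/\delta$, which is at most $\alpha\lambda/\delta$ by (7). □

### 4.2 The Two Labelings

PROOF OF THEOREM 4. Put

$$X=\min\{1/\theta,\Lambda\},\qquad B=4(d+2)K_1,\qquad C=2WB\kappa^2.$$

The bound to be proved is $s_{rq}\le C\theta/X$.

If $X<B\kappa^2$, a single labeling $I^+=I^-$ suffices. Give each keyword one domain and total frequency 1. One keyword $q$ sends $\theta'=\min\{1,2\theta\}$ to its own domain $p$ and spreads the rest evenly over the other domains. Every other keyword visits only its own domain. The assumptions hold because $\theta'\ge1/n$. With $r=q$, we have $\theta<s_{rq}\le2\theta\le C\theta/X$.

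Otherwise, let $H\ge2$ be the largest integer with $B\kappa^H\le X$.

*The tree.* Define $K_{j+1}=\lfloor\kappa K_j\rfloor$ and $\lambda_j=K_j/W$. The sequence $K_j$ is nondecreasing, and

$$K_{j+1}-\frac1{\kappa-1}\ge\kappa\left(K_j-\frac1{\kappa-1}\right).$$

With (7), this gives $\kappa^{j-1}\le K_j\le K_1\kappa^{j-1}$. By the choice of $H$,

$$\frac X{B\kappa^2}<K_H\le\frac X4\le\frac1{4\theta}.\tag{8}$$

Take a tree with its root at height $H$ and its leaves at height 0, in which each node of height $j\ge1$ has $K_j$ children. For each such node $v$, create two new $(K_j,\ell_j)$-grids $G_v^+$ and $G_v^-$, where

$$\ell_j=d\,W^{H-j}K_1\cdots K_{j-1}.$$

Their columns are indexed by the children of $v$. Since $W\ell_{j+1}=K_j\ell_j$, a column at height $j+1$ has the same size as row 0 at height $j$.

*The keywords.* Each node $v$ other than the root and the leaves has two keywords, $v^+$ and $v^-$. The root and each leaf have one keyword, denoted by both $v^+$ and $v^-$. Each non-leaf node $v$ also has $d$ *filler* keywords $e_{v,1},\dots,e_{v,d}$.

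The tree has at most $2K_1\cdots K_H$ nodes. So the number of keywords so far is at most

$$2(d+2)K_1^H\kappa^{H(H-1)/2}\le\tfrac12B^H\kappa^{H^2/2}\le n/2.$$

For the last step, $B\kappa^H\le\Lambda$ gives $(\ln B+H\ln\kappa)^2\le2\ln\kappa\ln n$, and hence $H\ln B+\frac12H^2\ln\kappa\le\ln n$. Add $D\ge n/2$ *dummy* keywords to reach exactly $n$. Each dummy has one new domain, which is its class under both labelings.

*The labelings.* For a sign $\epsilon\in\{+,-\}$, the labeling $I^\epsilon$ divides the grids of sign $\epsilon$ into rows and the other grids into columns.

- In $G_v^\epsilon$, row 0 is labeled $v^\epsilon$, and row $i\ge1$ is labeled $e_{v,i}$.
- In $G_v^{-\epsilon}$, the column of a child $w$ is labeled $w^{-\epsilon}$.

Under either labeling, each non-dummy keyword receives exactly one row or one column. Its class has the same size under both labelings.

*The frequencies.* We give each keyword $k$ a function $g_k$ on the domains, which is zero except where specified below. We then set $f_{kp}=m_k\,g_k(p)/\sum_{p'}g_k(p')$. This makes $n_k=m_k$, so proportionality is exact under both labelings.

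On each grid, $g_k$ will be zero or a multiple of one function from Lemma 3. Every class is a row, a column or a singleton, so uniformity holds under both labelings. For positive bias, we must check that $g_k$ has its largest mass on the class of $k$. We do this as we define the functions.

- A dummy has value 1 on its own domain.
- The filler $e_{v,i}$ uses $\varphi^i$ on both $G_v^+$ and $G_v^-$. Its class has mass 1, and every row and column has mass at most 1.
- A leaf $w$ with parent $v$ uses $\psi^w$ on both $G_v^+$ and $G_v^-$. Its class has mass 1. Other columns have mass at most 1, and rows have mass at most $\alpha\lambda_1/\delta\le1$ by (7).
- The root uses $\varphi^0$ on both of its grids, and has value $1/(2\theta D)$ on each dummy domain. This value is at most 1 because $D\ge n/2\ge1/(2\theta)$. Its class has mass 1, and all other classes have mass at most 1.
- Let $w$ have height $1\le j<H$ and parent $v$. The keyword $w^\epsilon$ uses $\psi^w$ on $G_v^\epsilon$ and $A_j\varphi^0$ on $G_w^\epsilon$, where $A_j=\alpha\lambda_{j+1}/\delta$.

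In the last case, $I^\epsilon$ divides both grids into rows. The class of $w^\epsilon$ is row 0 of $G_w^\epsilon$, with mass $A_j$, and no row of either grid has more. The labeling $I^{-\epsilon}$ divides both grids into columns. The class is then column $w$ of $G_v^\epsilon$, with mass 1. Other columns of that grid have mass at most 1, and each column of $G_w^\epsilon$ has mass

$$\frac{A_j}{\delta\lambda_j}=\frac{K_{j+1}}{\kappa K_j}\le1.$$

This proves the first assertion.

*The ambiguous domain.* Let $r$ be the keyword of the root, let $w$ be a child of the root, and put $q=w^+$. Choose $p$ in row 0 and column $w$ of the root's $+$ grid. Then $I^+(p)=r$ and $I^-(p)=q$.

The total mass of $g_r$ is $Z=2W/\delta+1/(2\theta)$. Since $W<K_H$, (8) gives $1/(2\theta)<Z<1/\theta$. Thus $r$ has importance $1/Z>\theta$ under $I^+$.

The total mass of $g_q$ is

$$\frac{K_H}\delta+\frac{A_{H-1}W}\delta=\frac{K_H}\delta+\frac{\alpha K_H}{\delta^2}<2K_H<\frac1\theta.$$

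Its class under $I^-$ has mass 1, so $q$ is important under $I^-$. Finally, under $I^-$, Lemma 3 and (8) give

$$s_{rq}=\frac1{\delta\lambda_HZ}<\frac{2\theta W}{K_H}<\frac{C\theta}X.\qquad\square$$

When $\alpha,\delta,\theta$ are rational, so are these frequencies. After scaling, they are realized by browse trails of length one. The same instance shows that our estimates of importance are optimal.

**COROLLARY 1.** *Fix $0<\alpha<1<\delta$. Suppose an algorithm outputs numbers $U_q$ with $u_q\le U_q\le Ru_q$ for all $q$, on every $n$-keyword instance satisfying the three assumptions. Then $R=\Omega(\Lambda)$.*

PROOF. Take $\theta=1/n$ with $n$ large, so that $X=\Lambda\ge B\kappa^2$. In the instance above, the importance of $q$ under $I^+$ is $A_{H-1}$ times its importance under $I^-$. One output must serve for both labelings. Hence $R\ge A_{H-1}=\alpha K_H/(\delta W)$, which is $\Omega(\Lambda)$ by (8). □

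## 5. EXTENSION: STREAMING MODEL

Suppose now that weighted (keyword, domain) pairs arrive in a stream, and that $m$ is known. Following [10], we summarize the stream by its heavy hitters. Our linear program draws on all keywords, including unimportant ones. We therefore need a hypothesis that their streaming algorithm does not, namely a lower bound on all importances.

**THEOREM 5.** *Suppose that the three assumptions hold and that $u_q\ge\tau$ for all $q$, where $\tau>0$ is known. Fix $0<S<1$, and put $\tilde\alpha=(1-S)\alpha$ and $\tilde\delta=\delta/(1-S)$. From a one-pass summary with $O(m/(S\alpha\beta\tau))$ counters, one can compute lists with the guarantees of Theorem 1 for $\tilde\alpha,\tilde\delta$ in place of $\alpha,\delta$.*

PROOF. Count the $n\le m$ totals $n_q$ exactly. Also run the weighted form of the Misra–Gries algorithm [9] with $k=\lceil m/(S\alpha\beta\tau)\rceil$. It adds each arriving weight to the counter of its pair. Whenever $k+1$ counters are positive, it subtracts the smallest from all of them. Each subtraction removes equal weight from $k+1$ counters, so the final counts satisfy

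$$f_{rp}-F/(k+1)\le\tilde f_{rp}\le f_{rp}.$$

By (4), this gives $\tilde f_{qp}\ge(1-S)f_{qp}$ for all $p\in P_q$.

Put $\tilde x_{rp}=\tilde f_{rp}/n_r$ and $\tilde u_q=\sum_{p\in P_q}\tilde x_{qp}$. Then $(1-S)u_q\le\tilde u_q\le u_q$, and

$$m_q\tilde x_{qp}\ge\tilde\alpha u_q\qquad\text{for }p\in P_q.\tag{9}$$

So (2) and (3) hold for $\tilde x,\tilde u,\tilde\alpha,\tilde\delta$. The proofs of Theorem 2 and Lemma 2 use only these inequalities, the definition of $u_q$ as a sum over $P_q$, and $u_q\le1$. Running the same computation on $\tilde x$ therefore gives $\tilde M_p$ with

$$m_q\le\tilde M_p\le(\tilde\delta/\tilde\alpha)\,\tilde\delta\tilde\Lambda\,m_q\qquad\text{for }p\in P_q,$$

where $\tilde\Lambda$ is defined from $\tilde\alpha,\tilde\delta$. By (9), also $\tilde M_p\le\tilde\delta/\tilde x_{qp}\le(\tilde\delta/\tilde\alpha)m_q/u_q$.

List $r$ at $p$ if both $\tilde f_{rp}>\tilde\alpha\beta\theta F/m$ and $\tilde x_{rp}\tilde M_p>\tilde\alpha\theta$. Completeness follows from (4) and (9). The size bound follows from $\sum\tilde f_{rp}\le F$. Since $m_q\tilde x_{rp}\le\tilde\delta s_{rq}$ for $p\in P_q$, the calculation in Theorem 3 gives soundness. □

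## 6. RELATED WORK

Bilenko and White [1] showed that browsing after a search is a useful signal of relevance. The closest work to ours is that of Panigrahi and Gollapudi [10]. The model, the two-list design, the list $L_p^1$ and the use of heavy hitters are theirs. Their second list compares $x_{rp}$ with $\max_{r'}x_{r'p}$. Up to the constant in the threshold, this is our rule with the trivial estimates $U_r=1$. Gollapudi, Ieong and Kannan [5] later used similar domain labels to reformulate commerce queries, and Gollapudi et al. [6] studied rewriting structured queries that have too few matches. We know of no later improvement to the soundness guarantee of [10].

The market in Section 3 is a linear Fisher market with equal budgets. Its convex program and the uniqueness of its equilibrium utilities go back to Eisenberg and Gale [3], and Devanur et al. [2] gave an exact polynomial-time algorithm. Our treatment of exact uniformity applies these results. Megiddo and Vazirani [8] studied continuity of the equilibria. Kroer et al. [7] bounded regret, envy and Nash welfare under perturbed valuations. Garg, Tao and Végh [4] compared individual utilities in equilibria and in Nash welfare optima for more general utility functions. Our application needs a multiplicative bound for each keyword that holds for every labeling consistent with the data, and Theorem 2 supplies it. Replacing monomials by new variables, as our linear program does, is a standard idea in relaxations (see Sherali and Adams [11]).

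## 7. CONCLUSION

Under the assumptions of [10], importance can be estimated before any domain is labeled, and these estimates improve the lists. For fixed $\alpha<1<\delta$ and $n\ge1/\theta$, the optimal soundness parameter is $\Theta(\theta\max\{\theta,1/\Lambda\})$. Thus the quadratic loss is unavoidable only when the number of keywords is $\exp(\Omega(\ln^2(1/\theta)))$. Under exact uniformity there is no loss. Our results do not cover domains with mixed content, and we leave open whether Theorem 5 holds with $O(m/\theta)$ counters and no lower bound on all importances.
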